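# Joint Codebook–Metric Design for Vectorized Generalized Nearest Neighbor Decoding at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a white Gaussian codebook, the generalized mutual information (GMI) of vectorized generalized nearest neighbor decoding (Vec-GNND) can lie arbitrarily far below the mutual information at high SNR. This work recovers that loss by correlating the Gaussian codebook across blocks, although the channel has no memory across blocks. We consider additive white Gaussian noise (AWGN) followed by a fixed front end, which may be random and nonlinear. Whenever the mutual information under white Gaussian input has a pre-log, joint design of covariance and metric attains at least that pre-log. Sharper results hold if the design may use real-linear metrics and noncircular codebooks with a small mean. The gap is then bounded whenever the front end's ambiguity sets are manifolds satisfying a regularity condition, and its limit obeys a single-letter bound. On the block noncoherent AWGN channel the gap vanishes at high SNR for every block length. For block length one, where scalar GNND saturates, these designs attain the capacity up to $o(1)$. The codebooks span an unbounded number of blocks, and no claim is made about computational cost.

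## I. Introduction

Nearest neighbor decoding of a white Gaussian codebook is optimal on the AWGN channel. Under any other additive noise of the same power it achieves exactly the same rate [2], so it ignores whatever structure the impairment has. Generalized nearest neighbor decoding (GNND) [4] exploits some of this structure by processing the output and scaling the codewords, with the GMI [3] as its objective. Liu, Li, Pang, Wu and Zhang [1] extended GNND to in-block memory (IBM) channels and found the optimal metric for each Gaussian input covariance. They also posed the joint design of covariance and metric, derived first-order conditions for diagonal covariances, and left the full problem open.

The two examples of [1] show what is at stake. On the block noncoherent AWGN channel of length $B$, the optimal GMI with white input grows as $(B-1)\log\mathsf{snr}$ per block, while the mutual information grows as $(B-\frac12)\log\mathsf{snr}$. On the phase noise channel the GMI stays bounded while the mutual information diverges. In both cases the posterior lies near a curved set, which a quadratic metric cannot describe.

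We ask whether this loss is inherent in using one Gaussian codebook and one nearest neighbor search. It is not. A Gaussian law on a random subspace, spread over many blocks, meets the curved set essentially only near the transmitted point, where the set is almost flat. The main contributions are as follows.

- For AWGN followed by an arbitrary fixed front end, joint design attains at least the pre-log of the white-input mutual information whenever that pre-log exists (Theorem 1). The codebooks and metrics are those of [1], applied to several blocks at once. In particular, the optimal GMI is superadditive by an unbounded amount.
- For front ends satisfying Assumption 1, and with real-linear metrics and general Gaussian codebooks, the high-SNR gap is at most a finite single-letter constant (Theorem 2).
- This constant is zero for every block noncoherent AWGN channel. For $B=1$ the same class of designs attains the capacity up to $o(1)$, which solves its joint design problem asymptotically (Theorem 3).

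Several ingredients have precedents. Recovery from random linear constraints at the information dimension is the subject of analog compression [6], and real subspace codes are a standard remedy for impulsive noise [7]. Giving up half of the dimensions to recover the phase underlies the Kramers–Kronig receiver [8]. The closest work to Theorem 3 concerns phase retrieval with Haar matrices, where even weak recovery needs two measurements per complex unknown [9], [10]. Our inequality (15) at $B=1$ is a relative of the second-moment condition in [9]. Those works study estimation thresholds, whereas we determine coding rates of a quadratic metric, including the constant term. Another way to improve Gaussian-codebook rates is successive decoding of layers [5], which we do not use.

Section II gives the model. Section III treats the pre-log and Section IV the constant term. Section V studies the two channels of [1], and Section VI concludes.

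*Notation.* Logarithms are natural and rates are per channel block. We identify $\mathbb C^B$ with $\mathbb R^{2B}$, and all dimensions are real dimensions. For a symmetric matrix $A$ and a subspace $\mathcal E$, $\det_{\mathcal E}A$ is the determinant of the compression of $A$ to $\mathcal E$. An event holds *typically* if its probability tends to one as the number $m$ of blocks grows, with all other parameters fixed.

## II. System Model

An IBM channel maps each input block in $\mathbb R^n$ to an output, independently across blocks. Receiver CSI is included in the output. A *design of order $m$* consists of a possibly degenerate Gaussian law for $X\in\mathbb R^{N}$, where $N=mn$ and $\mathbb E|X|^2\le NP$, together with a metric
$$\ell(x,y)=\tfrac12|g(y)-f(y)x|^2 ,$$
where $y$ collects the $m$ outputs. Codewords consist of independent copies of $X$, and the decoder minimizes the accumulated metric. The rate
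$$\frac1m\,\mathbb E\Big[-\ell(X,Y)-\log\mathbb E\big(e^{-\ell(\bar X,Y)}\mid Y\big)\Big],\tag{1}$$
with $\bar X$ an independent copy of $X$, is achievable [3]. It is the GMI with its scalar parameter absorbed into $f$ and $g$. By [1, Lemma 1], $f$ can be taken square.

We consider two suprema of (1) over all orders $m$.

- $C_{\rm circ}$, for $n=2B$, allows zero-mean circularly symmetric laws and complex-linear $f$. This is the joint design problem of [1, Sec. III-C] for $m$ blocks, over positive semidefinite covariances.
- $C_{\rm gen}$ allows all Gaussian laws and all real matrices $f$.

Both are at most the capacity.

A *front-end channel* is given by
$$R=X+\sigma Z_0,\qquad Y\sim K(\cdot\mid R),\qquad P=1-\sigma^2,\tag{2}$$
where $Z_0\sim\mathcal N(0,I_n)$ and $K$ is any Markov kernel not depending on $\sigma$. Thus $\mathsf{snr}=(1-\sigma^2)/\sigma^2$, and we write $L=\log(1/\sigma)$. Both channels in [1, Sec. V] have this form, because white noise is invariant under phase rotations.

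Let $I(\sigma)=I(X;Y)$ for $X\sim\mathcal N(0,PI_n)$. With this input, $R$ is standard normal and the law of $(R,Y)$ does not depend on $\sigma$. Moreover,
$$X=(1-\sigma^2)R+\sigma\sqrt{1-\sigma^2}\,Z,\tag{3}$$
where $Z$ is standard normal and independent of $(R,Y)$.

## III. Joint Design and the Pre-Log

### A. Random Subspace Codebooks

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $k/m\to\alpha\in(0,n)$. Draw a uniformly random $\mathbb F$-subspace $\mathcal E\subset\mathbb R^N$ of dimension $k$, and a uniformly random unit vector $a\in\mathcal E$. Under the *code law*, $X$ is Gaussian on $\mathcal E$ with mean $ua$ and variance $s^2$ in each direction, where $u^2+ks^2=NP$. We take $u=0$ for $\mathbb F=\mathbb C$ and $u=N^{1/8}$ for $\mathbb F=\mathbb R$.

Our metrics depend on $(\mathcal E,a)$ and on auxiliary randomness. It suffices to bound the average of (1), since some realization does at least as well.

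Under the *reference law*, $X\sim\mathcal N(0,PI_N)$, so the blocks are i.i.d. The subspace $\mathcal E$ is the $\mathbb F$-span of $X$ and the columns of a standard Gaussian matrix $G$ independent of $(X,Y)$.

**Lemma 1.** Under the code law, $\mathcal E$ has the same representation through an independent $G$. Consider events concerning $(X,G,Y)$ and variables generated from them by the same kernels under both laws. Any such event that is typical under the reference law is typical under the code law. The code law of a single block $X_l$ converges in total variation to $\mathcal N(0,PI_n)$.

*Proof.* Under both laws $(X,\mathcal E)$ is invariant under $\mathbb F$-linear isometries. Hence $X/|X|$ is uniform, and given $X$, $\mathcal E$ is uniform among the subspaces containing $X$. The two laws differ only in the distribution of $|X|$. By the local limit theorem for chi-square variables, $(|X|^2-NP)/\sqrt N$ converges in total variation to a nondegenerate normal law in each case. The mean does not affect this, since $u^2=o(\sqrt N)$. The two limits are mutually absolutely continuous, which gives the second claim. The last claim follows from $|X|^2/N\to P$ and the normal limit for finitely many coordinates of a uniform point on a sphere. ∎

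**Lemma 2.** Let $r(x)=\operatorname{dist}(x,\mathbb FX)/\sqrt N$. For $\psi\ge0$,
$$\mathbb E\Big[\int_{\mathcal E}\psi\;\Big|\;X\Big]=e^{mA(\alpha)+o(m)}\int_{\mathbb R^N}\psi(x)\,r(x)^{k-N}dx,$$
where $A(\alpha)=\frac\alpha2\log\frac{2\pi en}{\alpha}-\frac n2\log 2\pi e$.

*Proof.* Use polar coordinates in $(\mathbb FX)^\perp$. With $c=\dim\mathbb F$, the constant is $N^{(k-N)/2}|S^{k-c-1}|/|S^{N-c-1}|$. Stirling's formula completes the proof. ∎

We shall use the following estimator twice. Given probability measures $\pi_y$ on $\mathbb R^n$, let $q_\tau(\cdot|y)$ be the density of $\pi_y*\mathcal N(0,\tau^2I_n)$. We use the same symbol for its product over the blocks. For the shell $\mathcal S_w=\{x:\big||x|/\sqrt N-1\big|\le w\}$, put
$$\Xi(\mathcal A)=\int_{\mathcal E\cap\mathcal S_w\cap\mathcal A}q_\tau(x|Y)\,dx,\qquad \Xi=\Xi(\mathbb R^N).\tag{4}$$
The estimate $\hat X$ is drawn from the probability measure $\Xi(\cdot)/\Xi$.

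### B. A Bound for Arbitrary IBM Channels

For any IBM channel with $n=2B$, rescale so that $P=1$. For independent standard normal $X$ and $Z$, let $i(r)=I(X+rZ;Y)$, where $Y$ is the output for input $X$.

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $0<\alpha<n$, $0<\tau\le\delta\le\frac14$ and $\gamma(r)=i(r)-\alpha\log(1/r)$. If
$$\gamma(\tau)>\sup_{\delta\le r\le1}\gamma(r)+C_0n,\tag{5}$$
then $C_{\rm circ}\ge\alpha\log(1/\delta)-5n$.

*Proof.* Take $\mathbb F=\mathbb C$ and $w=2\tau$, and let $\pi_y$ be the posterior of one input block. We first work under the reference law. All $O(\cdot)$ constants are absolute.

The function $i$ is nonincreasing. For one block and $r\le4$,
$$\mathbb E\log q_r(X+rZ|Y)=i(r)+O(n).$$
The inequality $|x'-v|^2\le2|x-v|^2+2|x-x'|^2$ gives
$$q_r(x|Y)\le2^{N/2}e^{|x-x'|^2/(2r^2)}\,q_{\sqrt2r}(x'|Y).\tag{6}$$

The ball of radius $\tau\sqrt N$ about $X$ in $\mathcal E$ has volume at least $\tau^k$ and typically lies in $\mathcal S_w$. Apply (6) with $r=\tau/\sqrt2$, $x=X+rZ$ and $x'$ in this ball. The law of large numbers shows that typically
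$$\log\Xi\ge m\gamma(\tau)-O(N).$$

Next let $\mathcal A_r=\{x:r\le r(x)\le2r\}$ for $r=2^j\delta\le2$, $j\ge0$. Typically $\mathcal A_r\cap\mathcal S_w$ is covered by balls of radius $O(r\sqrt N)$ about points $\zeta X$, with $\zeta$ in a fixed finite subset of the unit circle. The $q_\tau$-mass of such a ball is at most
$$e^{O(N)}\int e^{-|x-\zeta X|^2/(2r^2)}q_\tau(x|Y)\,dx\le e^{O(N)}r^N\,q_{r'}\big(\zeta(X+r'Z)\,\big|\,Y\big),$$
where $r'=\sqrt{2(r^2+\tau^2)}\in[r,2r]$ and we used (6).

Since $x\mapsto q_{r'}(\zeta x|y)$ is a probability density, Gibbs' inequality bounds the expected logarithm of the last factor by $m\,i(r)+O(N)$. The law of large numbers, Lemma 2 and Markov's inequality now give, typically,
$$\log\Xi(\mathcal A_r)\le m\gamma(r)+O(N).$$
Also $\gamma(r)\le\gamma(1)+n$ for $1\le r\le2$. If $C_0$ is large, (5) therefore implies that typically $r(\hat X)\le\delta$. As $|\hat X|\ge\sqrt N/2$, this gives $\operatorname{dist}(X,\mathbb C\hat X)\le3\delta\sqrt N$. By Lemma 1 the same holds under the code law.

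Choose $g=0$, and let $f$ be $\delta^{-1}$ times the projection onto $(\mathbb C\hat X)^\perp$. Since $\mathbb E|X|^4=O(N^2)$, we have $\mathbb E\,\ell(X,Y)\le\frac92N+o(N)$. The inner expectation in (1) equals $(1+s^2/\delta^2)^{-(k-2)/2}$, and $s\ge1$. The claim follows. ∎

### C. The Pre-Log of Front-End Channels

**Theorem 1.** For every front-end channel with $n=2B$,
$$\limsup_{\sigma\to0}\frac{C_{\rm circ}(\sigma)}{L}\ge\limsup_{\sigma\to0}\frac{I(\sigma)}{L}.$$
If $I(\sigma)/L\to D$, then $\liminf_{\sigma\to0}C_{\rm circ}(\sigma)/L\ge D$.

*Proof.* For $\sigma<\sigma'\le1$, couple the inputs so that $Y-R-X-X'$ is a Markov chain. Then
$$0\le I(\sigma)-I(\sigma')\le I(X;R\mid X')=n\log(\sigma'/\sigma).$$
For the channel with noise level $\sigma$ we have $i(r)=I(\sigma_r)$, where $\sigma_r^2=(r^2+\sigma^2)/(1+r^2)$. Hence $|i(r)-I(r)|\le n/2$ for $\sigma\le r\le1$.

Apply Proposition 1 with $\tau=\sigma$ and $\delta=\sigma^{1-\eta}$, where $0<\eta<1$. If $I/L\to D$, then $I(r)=D\log(1/r)+o(L)$ uniformly on $[\sigma,1]$. So (5) holds for every $0<\alpha<D$ and all small $\sigma$.

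In general, take $0<\alpha<\alpha'<\limsup I/L$. The function $I(r)-\alpha'\log(1/r)$ is continuous and unbounded above. Along some sequence $\sigma\to0$, its maximum over $[\sigma,1]$ is therefore attained at $\sigma$. For these $\sigma$ and $\delta\le r\le 1$,
$$\gamma(\tau)-\gamma(r)\ge(\alpha'-\alpha)\eta L-n,$$
so (5) eventually holds. In both cases, let $\eta\to0$ and increase $\alpha$. ∎

**Remark 1.** Let $Y=R+S$, with arbitrary independent interference $S$, for example impulsive or singular. The capacity is then at most $I(\sigma)+\frac n2\log2$ by the argument of Zamir and Erez [11]. So jointly designed Vec-GNND attains the *capacity* pre-log whenever it exists.

## IV. The Constant Term

### A. A Single-Letter Bound on the Gap

From now on, $\pi_y$ is the law of $R$ given $Y=y$. The *reach* of a closed set is the largest distance within which every point has a unique nearest point in the set.

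**Assumption 1.** Each $\pi_y$ is carried by a closed $C^2$ submanifold $M_y\subset\mathbb R^n$ without boundary, depending measurably on $y$, and $p:=\mathbb E\dim M_Y<n$. There is $\kappa=\kappa(R,Y)\ge1$ with $\mathbb E\log\kappa<\infty$ such that, almost surely:

1. $M_Y$ has reach at least $1/\kappa$;
2. every ball of radius $t$ has $\pi_Y$-mass at most $\kappa t^{\dim M_Y}$;
3. the ball of radius $t\le1$ about $R$ has $\pi_Y$-mass at least $t^{\dim M_Y}/\kappa$.

Discrete sets count as manifolds of dimension zero. By condition 2, $\pi_y$ has a density $\varphi_y$ with respect to Hausdorff measure on $M_y$, which we extend by zero. Let $\Pi$ be the projection onto the normal space of $M_Y$ at $R$. Define
$$d=n-p,\qquad F=\mathbb E\log\varphi_Y(R),\qquad \Lambda_\pm(t)=\mathbb E\log\int e^{-t|v\mp R|^2/2}\,\pi_Y(dv),$$
$$\Psi_\pm(\rho,t)=\Lambda_\pm(t)+tn(1-\rho)-\frac p2\log(1-\rho^2),\qquad \Delta_1=F+\frac p2\log\frac{2\pi en}{p},$$
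$$\Delta=\max\Big\{0,\ \Delta_1,\ \max_\pm\,\sup_{0\le\rho<1}\,\inf_{t\ge0}\Psi_\pm(\rho,t)\Big\}.\tag{7}$$
Terms with a factor $p$ are zero when $p=0$.

**Theorem 2.** For a front-end channel satisfying Assumption 1, $\Delta$ is finite, and as $\sigma\to0$,
$$I(\sigma)=dL+F+\frac p2\log2\pi e+o(1),\qquad C_{\rm gen}(\sigma)\ge I(\sigma)-\Delta-o(1).$$
In particular, $I-C_{\rm gen}$ is bounded above over all SNRs. If $p=0$, then $\Delta=0$.

The case $p=0$ covers, for example, unknown signs or an unknown permutation within each block. We prove achievability in a slightly wider form, which Section V needs.

**Proposition 2.** Let $(R,Y)$ have a fixed law satisfying Assumption 1, with $R$ standard normal. For each $\sigma$, let a channel with input $X\sim\mathcal N(0,(1-\sigma^2)I_n)$ have output $Y$. Suppose there is a coupling with
$$\|X-R-\sigma Z\|_{L^2}=o(\sigma),\tag{8}$$
where $Z$ is standard normal and independent of $(R,Y)$. Then, with $P=1-\sigma^2$,
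$$C_{\rm gen}\ge dL+F+\frac p2\log2\pi e-\Delta-o(1).$$

We first describe the smoothed posterior. Put $\tilde q_\tau(x)=(2\pi\tau^2)^{(n-\dim M_Y)/2}q_\tau(x|Y)$ for one block. Below, $c$ and $C$ denote positive constants that do not depend on $\sigma$ or $m$.

**Lemma 3.** Under Assumption 1:

(i) For $\tau\le1$ and all $z$, we have $c\kappa^{-1}e^{-|z|^2}\le\tilde q_\tau(R+\tau z)\le C\kappa$. Almost surely, $\tilde q_\tau(R+\tau z)\to\varphi_Y(R)e^{-|\Pi z|^2/2}$ locally uniformly as $\tau\to0$. In particular, $F$ is finite.

(ii) $\Delta<\infty$. For each $\theta>0$ there are $\rho_0<1$ and functions $t_\pm(\rho)$, with $(1-\rho)t_\pm(\rho)$ bounded, such that
$$\Psi_\pm(\rho,t_\pm(\rho))\le\begin{cases}\Delta+\theta,&\rho\le\rho_0,\\ \Delta_1+\theta,&\rho>\rho_0.\end{cases}$$

*Proof.* The bounds in (i) follow from conditions 3 and 2. The limit holds at every Lebesgue point of $\varphi_Y$: the rescaled manifold converges to its tangent space, and condition 2 controls the tails.

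Likewise $\tilde q_\tau(-R)\to\varphi_Y(-R)$ almost surely, since $M_Y$ is closed and reflection preserves null sets. By Jensen's inequality, $\mathbb E\log\varphi_Y(-R)\le F$. The reverse Fatou lemma with $\tau=t^{-1/2}$ then gives
$$\Lambda_\pm(t)\le F+\tfrac p2\log(2\pi/t)+o(1)\qquad(t\to\infty).$$
For $\rho$ near $1$, take $t=p/(2n(1-\rho))$, or $t=\theta/(2n(1-\rho))$ if $p=0$. This proves the second case of (ii). On $[0,\rho_0]$ the choice $t=0$ shows that $\Delta<\infty$. By continuity in $\rho$ and compactness, finitely many values of $t$ give the first case. ∎

*Proof of Theorem 2.* Put $\tau=\sigma/\sqrt{1-\sigma^2}$. By (3),
$$I(\sigma)=\tfrac n2\log\big(2\pi e(1+\tau^2)\big)+\mathbb E\log q_\tau(R+\tau Z|Y).$$
Lemma 3(i), dominated convergence and $\mathbb E|\Pi Z|^2=d$ give the expansion of $I(\sigma)$. Equation (3) implies (8), so Proposition 2 applies. If $p=0$, then $\Psi_\pm(\rho,0)=0$ and $\Delta_1=-H(R|Y)\le0$. ∎

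### B. Proof of Proposition 2

Fix $\eta>0$, on which constants may depend, and take $\mathbb F=\mathbb R$. Set
$$\varepsilon=\frac{\Delta-\Delta_1+\eta}{L},\qquad\alpha=d-\varepsilon,\qquad\tau=\sigma L,\qquad w=\sigma^{9/10},\qquad\delta=\sigma^{4/5},$$
$$J=\frac d2\log\frac nd+\frac p2\log\frac np .$$
Note that $A(d)+\Delta_1=F+J$. We let $m\to\infty$ first, and $o(1)$ refers to the subsequent limit $\sigma\to0$. In each block, $(R_l,Z_l)$ is drawn from its conditional law given $(X_l,Y_l)$. We now write $\Pi=\operatorname{diag}(\Pi_l)$. Steps 1 and 2 use the reference law.

**Step 1: The mass near the transmitted point.** Let $\theta>0$ be small. We show that, typically,
$$\tfrac1m\log\Xi\ge F+J+\varepsilon L-o_\theta(1)-o(1),\tag{9}$$
where $o_\theta(1)\to0$ as $\theta\to0$.

Put $\beta=\theta^3$, and let $\mathcal F$ be the span of the first $\lfloor(\alpha-\theta)m\rfloor$ columns of $G$. By Lemma 4 in the Appendix, $\Pi\succeq c\theta^2$ on $\mathcal F$, typically. Fischer's determinant inequality and Lemma 4 give
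$$\tfrac1m\log\det\nolimits_{\mathcal E}(\Pi+\beta I)\le\tfrac1m\log\det\nolimits_{\mathcal F}\Pi+C\theta\le-2J+o_\theta(1)+o(1).\tag{10}$$

For $T>0$, Lemma 3(i) gives, in each block and for all $z$,
$$\log\tilde q_\tau(R_l+\tau z)\ge\log\varphi_{Y_l}(R_l)-\tfrac12|\Pi_lz|^2-\omega_l-e_l(|z|).\tag{11}$$
Here $e_l(t)=(2\log\kappa_l+C+t^2)\mathbf 1\{t>T\}$, and $\omega_l$ is the largest logarithmic error of the local limit on $|z|\le T$. The $\omega_l$ are i.i.d., and $\mathbb E\omega_l=o(1)$ by dominated convergence.

Let $V$ be a centered Gaussian vector on $\mathcal E$ whose precision is the compression of $\Pi+\beta I$. Apply (11) at $x=X+\tau V$, so that $z_l=V_l+b_l$ with $b_l=(X_l-R_l)/\tau$. By (8), $\mathbb E|b_l|^2=O(L^{-2})$.

Given all other variables, $|V_l|$ is stochastically dominated by $\beta^{-1/2}$ times the norm of a standard normal vector. So the conditional mean of $e_l(|z_l|)$ is bounded by i.i.d. variables whose mean is below $\theta$, once $T$ is large and $\sigma$ is small. Typically, then, the following hold with conditional probability at least $\frac12$ over $V$:
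$$\sum_le_l(|z_l|)\le8\theta m,\qquad |V|^2\le4k/\beta .$$
On this event, $x\in\mathcal S_w$ and $|\Pi z|^2\le|\Pi V|^2+o(1)m$. Integrating over it yields
$$\Xi\ge e^{m(F-8\theta-o(1))}\,(2\pi\tau^2)^{-\varepsilon m/2}\,\det\nolimits_{\mathcal E}(\Pi+\beta I)^{-1/2}.$$
Since $\varepsilon\log L\to0$, (10) gives (9).

**Step 2: The mass away from the transmitted line.** Consider points whose angle to $\mathbb RX$ lies in $[\delta,\pi/2]$. Split them according to the sign $\pm$ of $\langle x,X\rangle$, and into finitely many angle intervals whose endpoints have ratio at most $1+\sigma$.

Let $\mathcal A$ be one piece, and let $\rho$ be the cosine of its upper endpoint. Typically $|X-R|\le C\sigma\sqrt N$, and $w=o(\delta)$. Hence on $\mathcal A\cap\mathcal S_w$, uniformly over the pieces,
$$|x\mp R|^2\le2N(1-\rho)(1+o(1)),\qquad r(x)\ge(1-o(1))\sqrt{1-\rho^2}.$$
Take $t=t_\pm(\rho)$ from Lemma 3 and $t'=t/(1-t\tau^2)$. Then $t\tau^2=O(\tau^2/\delta^2)=o(1)$, and in each block
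$$\int e^{-t'|x\mp R_l|^2/2}q_\tau(x|Y_l)\,dx\le\int e^{-t|v\mp R_l|^2/2}\,\pi_{Y_l}(dv).$$
The Chernoff bound with parameter $t'$, the law of large numbers, Lemma 2 and Markov's inequality show that typically
$$\tfrac1m\log\Xi(\mathcal A)\le A(d)+\Psi_\pm(\rho,t)-\tfrac\varepsilon2\log(1-\rho^2)+o(1).$$
By Lemma 3(ii), the right side is at most
$$\begin{cases}F+J+\varepsilon L-\eta+\theta+o(1),&\rho\le\rho_0,\\ F+J+\frac45\varepsilon L+\theta+o(1),&\rho>\rho_0.\end{cases}$$
Because $\varepsilon L\ge\eta$, both bounds lie below (9) when $\theta$, and then $\sigma$, is small. So typically
$$\min_\pm|\hat X\mp X|\le3\delta\sqrt N.\tag{12}$$

**Step 3: Accuracy in each block.** The bound (12) allows the error to concentrate on a few blocks, which would spoil a quadratic metric. We therefore estimate each block from the others.

A superscript $(l)$ denotes deletion of block $l$. Under the reference law, $(X^{(l)},Y^{(l)},\mathcal E^{(l)})$ is the same model with $m-1$ blocks. Form its estimate, and lift it to the almost surely unique vector $\check X\in\mathcal E$ with those coordinates. Write $\check X=\lambda X+Gv$. Under both laws, $(\lambda,v)$ is independent of the deleted rows $G_l$.

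By Lemma 4, the smallest singular value of $[X^{(l)},G^{(l)}]$ is typically at least $c\varepsilon\sqrt m$. So (12) implies that, for some sign $\xi$,
$$|\xi\lambda-1|+|v|\le C\delta L .$$
By Lemma 1 this is typical under the code law, which we use from now on.

The mean determines $\xi$. Given $(X,\mathcal E,Y,\check X)$, the law of $a$ is invariant under the rotations of $\mathcal E$ that fix $X$. Hence
$$\langle a,\check X\rangle=\langle a,X\rangle\frac{\langle X,\check X\rangle}{|X|^2}+U,$$
where $U$ has conditional second moment at most $|\check X|^2/(k-1)$. Typically $|\xi\check X-X|\le|X|/2$, and $\langle a,X\rangle\sim\mathcal N(u,s^2)$ tends to infinity. So typically $\operatorname{sign}\langle a,\check X\rangle=\xi$.

Let $\tilde X_l$ be the $l$-th block of $\check X$ multiplied by this estimated sign. Replace it by $0$ if its norm exceeds $1/\sigma$. Given $v$, the vector $G_lv$ has law $\mathcal N(0,|v|^2I_n)$. Gaussian tail bounds therefore give, for small $\sigma$,
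$$\limsup_{m\to\infty}\Pr\big(|\tilde X_l-X_l|>\sigma^{3/4}\big)\le\sigma^{10}.\tag{13}$$
By symmetry, this probability is the same for every $l$.

**Step 4: The metric.** Let $\tilde R_l$ be a point of $M_{Y_l}$ nearest to $\tilde X_l$, and let $\tilde\Pi_l$ be the normal projection there. Set $\tilde\Pi_l=0$ instead if $|\tilde R_l|>1/\sigma$ or the reach of $M_{Y_l}$ is below $\sigma^{1/6}$. Define
$$\ell(x,Y)=\sum_{l=1}^m\left[\frac{|\tilde\Pi_l(x_l-\tilde R_l)|^2}{2\sigma^2}+\frac{|x_l-\tilde X_l|^2}{2\sigma^{5/4}}\right].\tag{14}$$
Call a block *good* if
$$|\tilde X_l-X_l|\le\sigma^{3/4},\quad |X_l-R_l|\le\sigma^{2/3},\quad |R_l|\le\frac1{2\sigma},\quad \operatorname{reach}M_{Y_l}\ge\sigma^{1/6}.$$
By (13), (8) and $\mathbb E\log\kappa<\infty$, a block is bad with probability $o(1/L)$. In a good block, $|\tilde R_l-R_l|\le4\sigma^{2/3}$, and Lemma 5 gives
$$|\tilde\Pi_l(R_l-\tilde R_l)|\le8\sigma^{7/6},\qquad\|\tilde\Pi_l-\Pi_l\|\le4\sigma^{1/2}.$$

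We first bound $\mathbb E\,\ell(X,Y)$. Each summand is at most $\sigma^{-2}(|X_l|+1/\sigma)^2$, so it is uniformly integrable in $m$. By Lemma 1 we may compute with the limiting law of a single block. There are three cases.

- The event in (13) contributes $O(\sigma)$, by Cauchy–Schwarz. Outside it, the second term of (14) is at most $\sigma^{1/4}$.
- On good blocks, the first term contributes at most $\frac12\mathbb E|\Pi_lZ_l|^2+o(1)=\frac d2+o(1)$, by (8).
- The remaining blocks with $\tilde\Pi_l\ne0$ have probability $O(\sigma^{2/3})$ and satisfy $|X_l-\tilde R_l|\le2\sigma^{3/4}+|X_l-R_l|$. They contribute $o(1)$, since $|X_l-R_l|^2/\sigma^2$ is uniformly integrable as $\sigma\to0$.

Thus $\frac1m\mathbb E\,\ell(X,Y)\le\frac d2+o(1)$.

For the second term of (1), put $Q=\operatorname{diag}(\tilde\Pi_l)+\sigma^{3/4}I$. Gaussian integration gives
$$-\log\mathbb E\big(e^{-\ell(\bar X,Y)}\mid Y\big)=\tfrac12\log\det\nolimits_{\mathcal E}\Big(I+\frac{s^2}{\sigma^2}Q\Big)+\min_{x\in\mathcal E}\Big[\ell(x,Y)+\frac{|x-ua|^2}{2s^2}\Big].$$
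The minimum is at least $|\tilde X-ua|^2/(2s^2+2\sigma^{5/4})$, whose mean is $(\frac d2-o(1))m$. This cancels the cost $\mathbb E\,\ell(X,Y)$.

It remains to bound the determinant. On a good block,
$$|\Pi_lv|^2\le(1+\sigma^{1/8})|\tilde\Pi_lv|^2+C\sigma^{7/8}|v|^2 .$$
Hence $Q+2P_{\rm bad}\succeq(1-o(1))(\Pi+\sigma I)$, where $P_{\rm bad}$ projects onto the coordinates of the bad blocks. Since $Q\succeq\sigma^{3/4}I$, removing $2P_{\rm bad}$ lowers $\log\det_{\mathcal E}$ by $O(L)$ per bad block. On average this is $o(1)m$.

Moreover, $\det_{\mathcal E}(\Pi+\sigma I)\ge\max\{\sigma^k,\ \sigma\det_{\operatorname{range}G}\Pi\}$. Lemmas 1 and 4 then give
$$\tfrac1m\mathbb E\log\det\nolimits_{\mathcal E}Q\ge-2J-o(1).$$
As $s^2=n/d+o(1)$, the rate (1) is at least
$$\alpha L+\frac d2\log\frac nd-J-o(1)=dL+F+\frac p2\log2\pi e-\Delta-\eta-o(1).$$
Letting $\eta\to0$ completes the proof. ∎

## V. Case Study

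### A. Block Noncoherent AWGN Channel

Let $n=2B$ and $Y=e^{\mathrm i\Theta}R$, with $\Theta$ uniform on $[0,2\pi)$.

**Theorem 3.** As $\mathsf{snr}\to\infty$:

(i) For every $B\ge1$, we have $\Delta=0$. Hence, with $\psi_0$ the digamma function,
$$C_{\rm gen}\ge I(\sigma)-o(1)=\Big(B-\frac12\Big)\log\mathsf{snr}+\frac{1-\log4\pi-\psi_0(B)}2+o(1).$$

(ii) For $B=1$, $C_{\rm gen}=\frac12\log(\mathsf{snr}/2)+o(1)$, which is the capacity up to $o(1)$.

*Proof.* (i) The posterior $\pi_Y$ is uniform on a circle of radius $|R|$. So Assumption 1 holds with $p=1$ and $\kappa=C\max(|R|,1/|R|)$, and $F=-\mathbb E\log(2\pi|R|)$.

Let $W=|R|^2/n$, which has mean one and density proportional to $x^{B-1}e^{-Bx}$. Then
$$\Delta_1=\tfrac12\big[1-\log2\pi+\log B-\psi_0(B)\big]<0,$$
since $\log B-\psi_0(B)<0.58$.

With $v=tn$, we have $\Lambda_\pm(t)=\Omega(v)-v$, where $\Omega(v)=\mathbb E\log I_0(vW)$ and $I_0$ is the modified Bessel function. The ratio $h=I_1/I_0$ is increasing and satisfies $h'(x)+h(x)/x=1-h(x)^2$. Put $j=\Omega'(v)=\mathbb E[Wh(vW)]$. Cauchy–Schwarz and integration by parts give
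$$j^2\le\mathbb E\big[Wh(vW)^2\big]=1-\frac1v\,\mathbb E\Big[\frac{d}{dW}\big(Wh(vW)\big)\Big]=1-\frac{Bj-(B-1)\,\mathbb Eh(vW)}{v}.$$
Since $h$ is increasing and $\mathbb EW=1$, we have $\mathbb Eh(vW)\le j$. Therefore $j/(1-j^2)\le v$.

This says that $\Omega'$ lies below the inverse of the increasing map $v(\rho)=\rho/(1-\rho^2)$. Integrating,
$$\Omega(v(\rho))\le\rho\,v(\rho)-\int_0^\rho v(\rho')\,d\rho'=\rho\,v(\rho)+\tfrac12\log(1-\rho^2).\tag{15}$$
Thus $\Psi_\pm(\rho,v(\rho)/n)\le0$ for all $\rho$, and $\Delta=0$. Theorem 2 gives the expansion.

(ii) Put all the power in the real part of the input. Scale so that this real input $X$ has variance $1-\sigma^2$ and each real noise component has variance $\sigma^2$. Now $\sigma^{-2}=1+2\,\mathsf{snr}$.

The receiver observes $S=(R_1^2+\sigma^2Z_2^2)^{1/2}$, where $R_1=X+\sigma Z_1$ is standard normal. We have
$$0\le\frac{S-|R_1|}\sigma\le\min\Big\{|Z_2|,\ \frac{\sigma Z_2^2}{2|R_1|}\Big\},$$
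so $\|S-|R_1|\|_{L^2}=o(\sigma)$.

Let $Y$ be the increasing function of $S$ that has the law of $|R_1|$. The monotone coupling minimizes the $L^2$ distance, so $\|Y-S\|_{L^2}=o(\sigma)$. The sign of $R_1$ is independent of $S$. Hence $R=\operatorname{sign}(R_1)Y$ is standard normal, $Y=|R|$, and $\|R-R_1\|_{L^2}=o(\sigma)$.

By (3) applied to $(X,R_1)$, condition (8) holds. Assumption 1 holds with $n=d=1$, $p=0$, $F=-\log2$ and $\Delta=0$. Proposition 2 gives the rate
$$L-\log2-o(1)=\tfrac12\log(\mathsf{snr}/2)-o(1).$$
The capacity of this channel is $\frac12\log(1+\mathsf{snr}/2)+o(1)$ [12], which gives the converse. ∎

**Remark 2.** For $B=1$ and any diagonal covariance over any number of channel uses, the posterior is a product. The optimal GMI of [1] is then an average of scalar GMIs, which are bounded and tend to about $0.43$ [1, Sec. V-A]. By Theorem 1, $C_{\rm circ}\ge(\frac12-o(1))\log\mathsf{snr}$. So the diagonal family loses an unbounded factor, even on a memoryless channel.

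**Remark 3.** For general $B$, the capacity per block is [13]
$$\Big(B-\frac12\Big)\log\frac{2B\,\mathsf{snr}}{2B-1}+\log\frac{\Gamma(B-\frac12)}{\Gamma(B)}-\frac12\log4\pi+o(1).$$
For $B=2$, the rate in Theorem 3(i) is asymptotically within $0.023$ nats per block of it.

### B. Phase Noise Channel

Let $Y=\operatorname{diag}(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_B})R$, with the Brownian phases of [1, Sec. V-B] and a fixed positive diffusion intensity. Modulo $2\pi$, the phases have a continuous positive joint density, and they are independent of $Y$.

The posterior is carried by a torus with radii $|R_j|$. Assumption 1 holds with $p=B$ and $\kappa=C\prod_j\max(|R_j|,1/|R_j|)$. Theorems 1 and 2 give
$$I(\sigma)=\tfrac B2\log\mathsf{snr}+O(1),\qquad C_{\rm circ}\ge\big(\tfrac B2-o(1)\big)\log\mathsf{snr},\qquad C_{\rm gen}\ge I(\sigma)-O(1).$$
In contrast, the white-input formula in [1, App. F] is bounded in the SNR, because the covariance matrix of $(e^{\mathrm i\phi_j})_j$ is positive definite.

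## VI. Conclusion and Further Work

On front-end channels whose mutual information has a pre-log, any pre-log loss of Vec-GNND can be removed by correlating the Gaussian codebook across blocks. With real-linear metrics and general Gaussian laws, the gap is bounded under Assumption 1, and it vanishes on the block noncoherent AWGN channel.

Three questions remain open. We have not determined the optimal covariance at finite SNR. We do not know whether $\Delta$ is the best possible constant when it is positive. Finally, the processing function samples from (4) on a large number of blocks, and it would be valuable to reach the same rates with structured subspaces and an efficient estimator.

## Appendix: Auxiliary Lemmas

**Lemma 4 (Gaussian matrices).** With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $N_1\times N_2$ matrix, $N_2\le N_1$, lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$.

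Let $\Pi$ be a projection of rank $dm+o(m)$ in $\mathbb R^{mn}$. Let $\mathcal F$ be the range of an independent standard Gaussian matrix $G$ with $\alpha'm+o(m)$ columns, where $0<\alpha'<d$. Then typically $\Pi\succeq c(d-\alpha')^2$ on $\mathcal F$, and in probability
$$\tfrac1m\log\det\nolimits_{\mathcal F}\Pi\to d\,H_b(\alpha'/d)-n\,H_b(\alpha'/n),$$
where $H_b$ is the binary entropy function. As $\alpha'\to d$, this limit tends to $-2J$.

*Proof.* The first statement is [14, Theorem II.13]. Applying it to $\Pi G$ and $G$ gives the eigenvalue bound. Also $\det_{\mathcal F}\Pi=\det(G^\top\Pi G)/\det(G^\top G)$. By the Bartlett decomposition, each determinant is a product of independent chi-square variables, with degrees of freedom descending from $\operatorname{rank}\Pi$ and from $mn$, respectively. Stirling's formula gives the limit. ∎

**Lemma 5 (Manifolds of positive reach, [15, Theorem 4.18] and [16]).** Let $M$ be a closed submanifold of reach at least $r$, with normal projections $\Pi_x$. For $x,x'\in M$,
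$$|\Pi_x(x'-x)|\le\frac{|x'-x|^2}{2r},\qquad\|\Pi_x-\Pi_{x'}\|\le\frac{|x'-x|}{r}.$$
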